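# Control time and kinetic limit of a cloud of spheres driven through a viscous fluid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ active spheres, with prescribed velocities of size at most $U$, and $M$ passive spheres in a Stokes fluid. All have radius $a$, and their centres stay more than $R\ge 8a$ apart. We prove that moving the passive spheres by a root-mean-square distance of order $RM^{1/3}$ takes a time at least of order
$$T_*=\frac RU\sqrt{\frac{R\,M}{a\,N}} .$$
This holds for exact hydrodynamics, and for the far-field mobilities with the interactions among active spheres retained. The bound is sharp when $aN\gg RM^{1/3}$ and $aM\gg RN^{1/3}$, if the initial positions of the active spheres may be chosen. In a time of order $T_*$ they can then approximately impose, on a cloud of size $RM^{1/3}$, any smooth volume-preserving deformation along which it stays $2R$-separated. For exact hydrodynamics this construction also needs $(a/R)^3\log M$ to be small. Finally, on the time scale $T_*$, every kinetic limit of the passive spheres is transported by an incompressible flow.

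## 1. Introduction

A particle that is dragged through a viscous fluid, by an optical trap for instance, sets its neighbours in motion. This interaction can be used to steer particles on which no external force acts. Walker, Ishimoto, Gaffney and Moreau [17] established controllability for one active and one passive sphere. Shum, Zoppello, Astwood and Morandotti [16] and Zoppello, Shum and Morandotti [18] treated two passive spheres in the far-field approximation. For point vortices and related singular systems, one particle controls any number of others in any time, when the size of the control is not restricted [5, 13].

The second part of [18] lets the numbers $N$ and $M$ of active and passive spheres diverge at a fixed ratio. This regime is motivated there by the expectation that an effective control needs a positive proportion of active particles. We make this expectation quantitative, by asking how fast $N$ spheres of speed at most $U$ can reshape a well-separated cloud of $M$ spheres. We know of no earlier bound on this time in terms of $N$ and $M$.

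In the first part of the paper we show that the answer is $T_*$. Theorem 4.1 is the lower bound, valid for all $N$ and $M$ and all well-separated trajectories. Theorem 4.2, the main result, attains it when $aN\gg RM^{1/3}$ and $aM\gg RN^{1/3}$. The active spheres are arranged in a lattice from which a chamber and several funnels have been removed. Slow motions at the wide ends of the funnels produce fast flows in the chamber, and the Lie brackets of these flows produce the desired deformation.

Fix $a$, $R$ and $U$. The lower bound says that a macroscopic displacement in bounded time forces $N/M$ to be bounded below. The construction shows, in the far-field model, that any fixed ratio is enough. In that case each active sphere travels a bounded distance, while the passive ones travel distances of order $M^{1/3}$.

The construction has some restrictions. We choose the initial positions of the active spheres, and they occupy a region larger than the cloud. The deformation must keep the cloud $2R$-separated, and it is reached up to an arbitrarily small fraction of the size of the cloud. For exact hydrodynamics we assume that $(a/R)^3\log M$ is small. Throughout, we retain the cross-mobilities among active spheres, which are dropped in [18]. Remark 1 shows that the lower bound is false without them.

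In the second part we pass to the limit $M\to\infty$ on the time scale $T_*$, and show that only volume-preserving motions survive.

Several ingredients come from earlier work. Stokes flows with prescribed fluxes through unbounded outlets go back to Heywood [8]. The Poincaré inequality for a lattice of small spheres is standard in homogenization [2]. Our control of the disturbances created by passive spheres is a form of the method of reflections, which was used under a similar logarithmic condition by Höfer [10]. The parameter $\kappa$ below is the analogue of the one that delimits the dilute regime in sedimentation [11]. We also use Calderón's harmonic exponentials [3] and the classical approximation of diffeomorphisms by Lie brackets (see [1] for the volume-preserving case). Patches of viscous fluid are steered by remote controls in [7, 9], without a speed constraint.

## 2. Preliminaries

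We write $B_r(c)$ for an open ball in $\mathbb R^3$, and $B_r=B_r(0)$. The mean of $v$ on $\partial B_a(c)$ is denoted by $\langle v\rangle_c$. We work in the Hilbert space
$$H=\{v\in L^6(\mathbb R^3;\mathbb R^3):\nabla v\in L^2,\ \operatorname{div}v=0\},\qquad (v,\varphi)=\int\nabla v:\nabla\varphi ,$$
with norm $\|\cdot\|$. A *Stokes flow* in an open set is a divergence-free solution of $\Delta v=\nabla p$. For $v\in H$, this means that $(v,\varphi)=0$ for all $\varphi\in H$ compactly supported in the set. Stokes flows are smooth and biharmonic. We recall three classical facts [6, 14].

- **(P1)** For $v\in H$ we have $\|v\|_{L^6}+\|v\|_{L^4(\partial B_1)}\le C\|v\|$. If $v$ is a Stokes flow in $B_1$, then also $\|v\|_{C^2(B_{1/2})}\le C\|v\|$.
- **(P2)** (Bogovskiĭ) On a bounded Lipschitz domain $A$, every $f\in L^2(A)$ with zero mean is the divergence of some $\psi\in H^1_0(A)$ with $\|\nabla\psi\|_{L^2}\le C_A\|f\|_{L^2}$. The constant is invariant under translations and dilations of $A$.
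- **(P3)** A Stokes flow $v\in H^1(B_1)$ satisfies $v(x)=\int_{\partial B_1}P(x,z)v(z)\,dS(z)$. The Poisson kernel $P$ is smooth for $x\in\overline B_1$, $z\in\partial B_1$, $x\ne z$.

**Lemma 2.1.** *Let $v\in H^1(B_{2a}(c))$ be divergence free. There is $\psi\in H$, called a localization of $v$, that equals $v$ on $B_a(c)$, vanishes outside $B_{2a}(c)$, and satisfies*
$$\|\psi\|\le C\big(\|\nabla v\|_{L^2(B_{2a}(c))}+a^{-1}\|v\|_{L^2(B_{2a}(c))}\big).$$

*Proof.* Multiply $v$ by a cut-off function and correct the divergence by (P2) on $B_{2a}(c)\setminus\overline B_a(c)$. ∎

**Lemma 2.2.** *If $r\ge a$ and $\langle\varphi\rangle_c=0$, then*
$$\int_{B_r(c)}|\varphi|^2\le C\,\frac{r^3}{a}\int_{B_r(c)}|\nabla\varphi|^2 .$$

*Proof.* Let $m$ be the mean of $\varphi$ on $\partial B_r(c)$. Integration along rays gives
$$|m|\le\int_{a<|x-c|<r}\frac{|\nabla\varphi|}{4\pi|x-c|^2}\le(4\pi a)^{-1/2}\|\nabla\varphi\|_{L^2(B_r(c))}.$$
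We conclude by the Poincaré inequality $\|\varphi-m\|_{L^2(B_r(c))}\le Cr\|\nabla\varphi\|_{L^2(B_r(c))}$. ∎

## 3. The model

The active spheres have centres $x_1,\dots,x_N$ and prescribed velocities $u_1,\dots,u_N$. The passive spheres have centres $y_1,\dots,y_M$ and are force-free. All spheres have radius $a$ and are torque-free. The viscosity does not affect the trajectories, and we set it equal to $1$. We fix $R\ge8a$.

**Definition 3.1** ([18]). A configuration is *well separated* if all distances between centres exceed $R$. A trajectory is well separated if this holds at all times.

In the *exact model*, the fluid solves the Stokes equations, is at rest at infinity, and adheres to all the spheres. In the *far-field model* we use the Rotne–Prager mobilities [15], as in equations (3)–(4) of [18]:
$$u_i=\sum_{i'}\mathbf M(x_i-x_{i'})F_{i'},\qquad \dot y_j=\sum_i\mathbf M(y_j-x_i)F_i. \tag{1}$$
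Here $\mathbf M(0)=\mathbb I/(6\pi a)$, while $\mathbf M=(1+\frac{a^2}3\Delta)\mathcal G$ away from the origin, $\mathcal G$ being the Stokeslet. The first equation determines the forces $F_i$.

The two models have a common variational form. Let $\mathcal A=H$ in the far-field model. In the exact model, let $\mathcal A$ consist of the fields in $H$ that are rigid motions on each of the $N+M$ balls. Put
$$\mathcal A_0=\{\varphi\in\mathcal A:\langle\varphi\rangle_{x_i}=0\text{ for all }i\}.$$
The *flow* $v$ is the element of least norm in $\mathcal A$ with $\langle v\rangle_{x_i}=u_i$ for all $i$. Thus $v\perp\mathcal A_0$. The equations of motion are
$$\dot x_i=u_i,\qquad \dot y_j=\langle v\rangle_{y_j}. \tag{2}$$

For the exact model this is the principle of minimum dissipation [12]. For the far-field model, let $\Psi_{c,r,F}\in H$ represent the functional that maps $\varphi$ to the mean of $F\cdot\varphi$ on $\partial B_r(c)$. This is Stokes' flow around a sphere pulled by the force $F$. It equals $F/(6\pi r)$ on $B_r(c)$ and $(1+\frac{r^2}6\Delta)\mathcal G(\cdot-c)F$ outside. Orthogonality to $\mathcal A_0$ gives $v=\sum_i\Psi_{x_i,a,F_i}$, and taking spherical means gives (1).

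In both cases (2) is a driftless system, linear in the controls, with smooth coefficients on the well-separated configurations. The next lemma isolates the disturbance created by each passive sphere.

**Lemma 3.2.** *In a well-separated configuration there are $w_1,\dots,w_M\in H$, all zero in the far-field model, with the following properties, where $C$ is absolute.*

1. *The field $v-w_j$ is a Stokes flow in $B_{R/2}(y_j)$, and $v-\sum_jw_j$ is a Stokes flow outside the active balls.*
2. *If $\varphi\in H$ is rigid on $B_a(y_j)$, then $(w_j,\varphi)=0$. In particular, $w_j$ has zero mean on $\partial B_r(y_j)$ for all $r\ge a$.*
3. *We have $\|w_j\|\le C\|\nabla v\|_{L^2(B_{2a}(y_j))}$ and $|(w_j,\varphi)|\le C\|w_j\|\,\|\nabla\varphi\|_{L^2(B_{2a}(y_j))}$ for all $\varphi\in H$.*
4. *We have $|\nabla^nw_j(x)|\le Ca^{3/2}\|w_j\|\,|x-y_j|^{-2-n}$ for $n=0,1$ and $|x-y_j|\ge4a$.*

*Proof.* Only the exact model needs an argument. Define $w_j$ by $(w_j,\varphi)=(v,\tilde\varphi_j)$, where $\tilde\varphi_j$ is a localization of $\varphi$ at $y_j$. The flow $v$ is orthogonal to the fields that vanish on all the balls. Hence this functional does not depend on the choice of localization, and property 1 holds.

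If $\varphi$ is rigid on $B_a(y_j)$, then $\tilde\varphi_j\in\mathcal A_0$. This proves property 2, whose second part follows by taking $\varphi=\Psi_{y_j,r,F}$.

Let $\hat\varphi$ be a localization of $\varphi$ minus its mean on $B_{2a}(y_j)$. Then $\|\hat\varphi\|\le C\|\nabla\varphi\|_{L^2(B_{2a}(y_j))}$ and $(w_j,\varphi)=(w_j,\hat\varphi)=(v,\hat\varphi)$, which gives property 3.

For property 4, apply property 3 to the flow $\varphi$ generated by a mollified point force ($n=0$) or force dipole ($n=1$) at $x$. Its gradient is $O(|x-y_j|^{-2-n})$ on $B_{2a}(y_j)$. ∎

## 4. Two results on the control time

We introduce the size of the cloud, two dimensionless parameters, and a time scale:
$$L=RM^{1/3},\qquad \kappa=\frac{aN}{RM^{1/3}},\qquad \kappa'=\frac{aM}{RN^{1/3}},\qquad T_*=\frac{L}{U\sqrt\kappa}=\frac RU\sqrt{\frac{RM}{aN}} .$$

### 4.1. The lower bound

**Theorem 4.1.** *There is an absolute constant $C$ such that, in both models and in every well-separated configuration,*
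$$\|v\|^2\le Ca\sum_i|u_i|^2,\qquad \frac1M\sum_j|\dot y_j|^2\le C\,\frac aL\sum_i|u_i|^2. \tag{3}$$
*Consequently, every well-separated trajectory on $[0,T]$ with $|u_i|\le U$ satisfies*
$$\Big(\frac1M\sum_j|y_j(T)-y_j(0)|^2\Big)^{1/2}\le CL\,\frac T{T_*}. \tag{4}$$

*Proof.* The sum of the localizations at $x_i$ of the constant fields $u_i$ is a competitor for $v$. This gives the first inequality.

The spherical means of a biharmonic function are affine functions of $r^2$. By properties 1 and 2 of Lemma 3.2, the mean of $v$ on $\partial B_r(y_j)$ is therefore affine in $r^2$ for $a\le r<R/2$. Choose a radial function $J$, supported in $B_{1/2}\setminus B_{1/4}$ and bounded by an absolute constant, with $\int J=1$ and $\int|x|^2J=(a/R)^2$. Then
$$\dot y_j=R^{-3}\int J\Big(\frac{x-y_j}R\Big)v(x)\,dx. \tag{5}$$
The balls $B_{R/2}(y_j)$ are disjoint, so Hölder's inequality and (P1) give
$$\frac1M\sum_j|\dot y_j|^6\le\frac{C}{MR^3}\int|v|^6\le CL^{-3}\|v\|^6 .$$
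The second inequality in (3) follows. It bounds the root-mean-square speed by $CU\sqrt\kappa=CL/T_*$, and integration in time gives (4). ∎

**Remark 1.** If the cross-mobilities are dropped, as in system (6) of [18], then (4) is false. Let $N\le M$ and $\kappa\ge1$. Place the two species on cubic lattices of spacing $2R$, in two cubes whose sides and mutual distance are of order $L$, and take all $u_i=Ue$ with $|e|=1$. On the passive cube, the sum of the Stokeslets has $e$-component and modulus of order $\kappa U$, and gradient $O(\kappa U/L)$. For small $c$, the cloud thus stays well separated and moves by a distance of order $cL$ in the time $cL/(\kappa U)=cT_*/\sqrt\kappa$. So that simplification is not valid for large $\kappa$, however large $R/a$ is.

### 4.2. The matching construction

**Theorem 4.2.** *Let $b\in C_c^\infty([0,1]\times\mathbb R^3;\mathbb R^3)$ be divergence free, with flow $(\Phi_\sigma)_{\sigma\in[0,1]}$, and let $r_0,\varepsilon>0$. There is $C_0=C_0(b,r_0,\varepsilon)$ with the following property. Assume that*
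$$\kappa\ge C_0,\qquad\kappa'\ge C_0,$$
*and, in the exact model only, that $(a/R)^3\log M\le1/C_0$. Then there exist initial positions of the active spheres, a time $T\le C_0T_*$, and piecewise smooth controls with $|u_i|\le U$, such that the following holds. Whenever $\xi_1,\dots,\xi_M\in B_{r_0}$ satisfy*
$$L\,|\Phi_\sigma(\xi_j)-\Phi_\sigma(\xi_{j'})|\ge2R\qquad\text{for all }\sigma\in[0,1],\ j\ne j', \tag{6}$$
*the solution of (2) with $y_j(0)=L\xi_j$ is well separated on $[0,T]$, and*
$$\max_j|y_j(T)-L\Phi_1(\xi_j)|\le\varepsilon L .$$

Condition (6) holds as soon as the initial spacing is at least $2R\sup_\sigma\operatorname{Lip}(\Phi_\sigma^{-1})$. Choosing $\Phi_\sigma$ to be a translation on $B_{r_0}$, we see that (4) is sharp up to a constant, in all of $a,R,U,N,M$, under the assumptions of the theorem.

The scaling can be understood as follows. Take the chamber as the unit of length, and let the lattice extend to a distance $\Lambda$. A unit flux crosses the wide end of a funnel at speed $\Lambda^{-2}$, so speeds are amplified by $\Lambda^2$. The fraction of this flux that leaks through the lattice is of order $\Lambda^4/\kappa$. Hence $\Lambda^2$ can be a small multiple of $\sqrt\kappa$.

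#### 4.2.1. Flows in the chamber

A *normal flow* in $B_\lambda$ is a polynomial Stokes flow whose values on $\partial B_\lambda$ are normal to that sphere.

**Lemma 4.3.** *Given $b$, $r_0$ and $\varepsilon'>0$, there are $\lambda\ge1$, $S>0$, and a piecewise constant family $(X_\tau)_{\tau\in[0,S]}$ of normal flows in $B_\lambda$, whose flow $\Theta_\tau$ maps $B_{r_0}$ into $B_{\lambda/8}$ and satisfies*
$$\sup_\tau\|\Theta_\tau-\Phi_{\sigma(\tau)}\|_{C^1(B_{r_0})}<\varepsilon'$$
*for some function $\sigma:[0,S]\to[0,1]$ with $\sigma(S)=1$.*

*Proof.* Let $B$ be a large ball containing $\overline B_{r_0}$ and the spatial support of $b$. Expand $b$ in a Fourier series on a cube containing $B$. By continuous dependence of flows, we may replace $b$ by a partial sum. This is a combination, with coefficients smooth in $\sigma$, of real and imaginary parts of fields $\gamma e^{i\omega\cdot x}$, where $\omega\neq0$, $\gamma\in\mathbb R^3$, $\gamma\perp\omega$ and $|\gamma|=|\omega|/2$. There is no constant term, since a compactly supported divergence-free field has zero mean.

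The functions $h_\pm=\exp\big((\tfrac i2\omega\pm\gamma)\cdot x\big)$ are harmonic. With $[X,Y]=X\cdot\nabla Y-Y\cdot\nabla X$, we compute
$$[\nabla h_+,\nabla h_-]=|\omega|^2\gamma\,e^{i\omega\cdot x}.$$
Thus $b(\sigma)=\sum_m[c_m(\sigma)\nabla h_m,\nabla\tilde h_m]$, a finite sum in which $h_m,\tilde h_m$ are real entire harmonic functions.

Divide $[0,1]$ into $n$ equal steps. In the step starting at $\sigma$, for each bracket $[X,Y]$ of this sum, follow $X,Y,-X,-Y$ for a time $n^{-1/2}$ each. In $C^2(B)$, the map of one step is $\mathrm{id}+b(\sigma)/n+O(n^{-3/2})$, and the intermediate maps are $\mathrm{id}+O(n^{-1/2})$. We apply the discrete Grönwall lemma to the compositions and to their derivatives. For $n$ large this gives the required estimate, with harmonic gradients in place of normal flows.

Only finitely many harmonic functions are now involved, and we may replace them by Taylor polynomials. If $h$ is a homogeneous harmonic polynomial of degree $l\ge1$, set
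$$X=\Big(1-\frac{|x|^2}{\lambda^2}\Big)\nabla h+\frac{2l}{l+3}\,\frac{h\,x}{\lambda^2}.$$
Then $\operatorname{div}X=0$ and $\Delta X$ is a constant multiple of $\nabla h$, so $X$ is a normal flow in $B_\lambda$. As $\lambda\to\infty$, it converges to $\nabla h$ locally with all derivatives. It remains to take $\lambda$ large. ∎

#### 4.2.2. The funnels

Let $z_1,\dots,z_K$ be unit vectors whose mutual angles exceed $4\theta$, where $0<\theta<\pi/8$. Let $\Gamma_k$ be the open cone with vertex $0$, axis $z_k$ and half-angle $\theta$. For $0<\rho<1/2$, define
$$\Omega=B_1\cup\bigcup_k\Omega_k,\qquad \Omega_k=(1-\rho)z_k+\Gamma_k\subset\Gamma_k .$$
The *port* $\Sigma_k=\partial B_1\cap\Omega_k$ is a cap around $z_k$ of diameter $O(\rho)$.

Let $H(\Omega)$ consist of the fields in $H$ that vanish outside $\Omega$. The outward flux of such a field through $\Gamma_k\cap\partial B_r$ does not depend on $r\ge1$, and the $K$ fluxes add up to zero. For $q\in\mathbb R^K$ with $\sum_kq_k=0$, let $V_q$ be the element of least norm in $H(\Omega)$ with fluxes $q$. A competitor is exhibited in the next proof. The field $V_q$ is a Stokes flow in $\Omega$, and
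$$(V_q,\varphi)=0\quad\text{for all }\varphi\in H(\Omega)\text{ with zero fluxes}. \tag{7}$$

**Lemma 4.4.** *Given finitely many normal flows in $B_1$ and $\eta>0$, there is a domain $\Omega$ as above such that each of these flows $X$ satisfies $\|V_q-X\|_{C^2(B_{1/2})}<\eta$ for some $q$.*

*Proof.* On $\partial B_1$ we have $X(z)=f(z)z$ with $\int f\,dS=0$. Partition the sphere into small cells, choose $z_k$ in the $k$th cell, and let $q_k$ be the integral of $f$ over that cell. By (P3), if the partition is fine enough, then $\sum_kq_kP(\cdot,z_k)z_k$ is within $\eta/2$ of $X$ in $C^2(B_{1/2})$, for each of the given flows. Fix $\theta$ and write $V=V_q$. By (P3) again, it suffices to prove that
$$\int_{\Sigma_k}|V|\,dS\le C,\qquad\int_{\Sigma_k}V\,dS\to q_kz_k\qquad\text{as }\rho\to0. \tag{8}$$
In this proof constants do not depend on $\rho$.

*Energy.* Write $x=tz_k+x'$ with $x'\perp z_k$. Let $\varrho(t)=c\sqrt{\rho^2+(t-1)^2}$, and let $g$ be smooth, compactly supported in the unit disc, and of integral $1$. The field
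$$\varrho^{-2}g(x'/\varrho)\,\big(z_k+\varrho'x'/\varrho\big)$$
is divergence free and carries unit flux along the tube $|x'|<\varrho(t)$. For $c=c(\theta)$ small, this tube lies in $B_1$ when $1/4\le t\le1-\rho/2$, and in $\Omega_k$ when $t\ge1-\rho/2$. The gradient of the field is $O(\varrho^{-3})$, so its energy is at most $C\int\varrho^{-4}dt\le C\rho^{-3}$.

Multiply this field by a cut-off that vanishes for $t\le1/4$ and equals $1$ for $t\ge1/2$, and sum over $k$ with weights $q_k$. The divergence of the sum is bounded, is supported in $B_1$, and has zero mean. Correcting it by (P2), we obtain a competitor, and so $\|V\|\le C\rho^{-3/2}$. By (P1) and Hölder's inequality,
$$\int_{\Sigma_k}|\varphi|\,dS\le C\rho^{3/2}\|\varphi\|\qquad\text{for all }\varphi\in H. \tag{9}$$
This proves the first part of (8). It also gives $z_k\cdot\int_{\Sigma_k}V\,dS=q_k+O(\rho)$, since the normal to $\Sigma_k$ is $z_k+O(\rho)$.

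*Tangential part.* Let $Q$ be the rotation by $\pi$ about the axis $z_k$. Put $\varphi^*(x)=Q\varphi(Qx)$ and $D=V-V^*$. Then $\int_{\Sigma_k}D\,dS$ is twice the component of $\int_{\Sigma_k}V\,dS$ orthogonal to $z_k$.

Fix a small $r$ with $B_{3r}(z_k)\subset\Gamma_k$, and let $A=B_1\cap\{r<|x-z_k|<2r\}$. For small $\rho$, the set $A$ stays at a fixed distance from all the ports. Hence $D$ is bounded in $C^1(A)$, by (P3) and the first part of (8).

Let $\zeta$ be a cut-off equal to $1$ on $B_r(z_k)$ and supported in $B_{2r}(z_k)$. Since $D$ has zero flux through $\Sigma_k$, (P2) provides $\psi$, bounded in $H_0^1(A)$, with $\operatorname{div}\psi=\nabla\zeta\cdot D$. Define $\varphi=\zeta D-\psi$ in $B_1$, $\varphi=D$ in $\Omega_k\setminus B_1$, and $\varphi=0$ elsewhere. Both $\varphi$ and $\varphi^*$ belong to $H(\Omega)$ and have zero fluxes. By (7), $(D,\varphi)=(V,\varphi)-(V,\varphi^*)=0$. Therefore
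$$\|\varphi\|^2=\int_A\nabla(\varphi-D):\nabla\varphi\le C\|\varphi\| .$$
Since $\varphi=D$ on $\Sigma_k$, (9) gives $\int_{\Sigma_k}D\,dS=O(\rho^{3/2})$. This completes the proof of (8). ∎

Next we simplify $V_q$ at infinity and show that the walls need not be watertight. Let $g_k$ be a smooth function on the unit sphere, with integral $1$, supported within the angle $\theta/2$ of $z_k$. Set
$$E_q(x)=\sum_kq_k\,g_k\Big(\frac x{|x|}\Big)\frac{x}{|x|^3}.$$
This field is divergence free away from the origin. For $\Lambda,s>0$, let
$$Y(\Lambda,s)=\{|x|\le3\Lambda,\ \operatorname{dist}(x,\Omega)\ge2s\}\cup\{2\Lambda\le|x|\le3\Lambda\}.$$

**Lemma 4.5.** *Fix $\Omega$, $q$ and $\eta>0$.*

1. *There is $W_q\in H(\Omega)$ with $\|W_q-V_q\|\le\eta$, which equals $V_q$ in $B_1$ and $E_q$ outside some ball.*
2. *There is $\delta\in(0,1)$ such that, if $\Lambda\ge1/\delta$, $s\le\delta$, and $\varphi\in H$ satisfies*
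$$\int_{Y(\Lambda,s)}|\varphi|^2\le\frac\delta\Lambda\|\varphi\|^2, \tag{10}$$
*then $|(V_q,\varphi)|\le\eta\|\varphi\|$.*

*Proof.* 1. Far from the origin, $D=V_q-E_q$ vanishes outside the funnels and has zero flux along each of them. In $\Omega_k$, cut $D$ off across the set $A_r$ of points whose distance from the vertex lies between $r$ and $2r$, and correct the divergence by (P2). Adding $E_q$ back defines $W_q$. The sets $A_r$ are dilates of one another. Hence, in each funnel, the change in the gradient is bounded by a constant times the $L^2$ norm of $\nabla D$ beyond distance $r$, plus $Cr^{-1}\|D\|_{L^2(A_r)}\le C\|D\|_{L^6(A_r)}$. Both terms tend to zero as $r\to\infty$.

2. Suppose the claim is false. Then there are $\delta_n\to0$, $\Lambda_n\ge1/\delta_n$, $s_n\le\delta_n$, and unit vectors $\varphi_n\in H$ satisfying (10), with $|(V_q,\varphi_n)|>\eta$. Let $\varphi$ be a weak limit of a subsequence. Every compact set disjoint from $\overline\Omega$ eventually lies in $Y_n=Y(\Lambda_n,s_n)$. Hence $\varphi\in H(\Omega)$.

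To compute its $k$th flux, we use the Lipschitz function $f(x)=f_1(x/|x|)f_2(|x|)f_3(|x|/\Lambda_n)$, where:

- $f_1$ equals $1$ within the angle $3\theta/2$ of $z_k$ and vanishes beyond the angle $2\theta$;
- $f_2$ rises linearly from $0$ to $1$ on $[2,3]$ and is constant on either side;
- $f_3=1-f_2$.

The difference $\nabla f-f_1\nabla f_2$ is $O(1/|x|)$, and for large $n$ it is supported in $Y_n$. Since $\int\nabla f\cdot\varphi_n=0$, we get
$$\Big|\int f_1\nabla f_2\cdot\varphi_n\Big|\le C\Lambda_n^{1/2}\|\varphi_n\|_{L^2(Y_n)}\le C\delta_n^{1/2}.$$
The integral on the left converges to the $k$th flux of $\varphi$. So all the fluxes vanish, and $(V_q,\varphi)=0$ by (7). This is a contradiction. ∎

#### 4.2.3. The lattice of active spheres

*Proof of Theorem 4.2.* The assumptions force $N$ and $M$ to be large when $C_0$ is large.

*Step 1: reference trajectories.* Apply Lemma 4.3 with $\varepsilon'\le\varepsilon/2$ so small that $\varepsilon'\sup_\sigma\operatorname{Lip}(\Phi_\sigma^{-1})\le1/8$. We measure lengths in the unit $\lambda L$ and use $\tau\in[0,S]$ as time. The radius and the separation distance become
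$$\alpha=\frac a{\lambda L},\qquad d=\frac R{\lambda L},\qquad\text{so that}\qquad N\alpha=\frac\kappa\lambda,\qquad M\alpha^3\le\Big(\frac aR\Big)^3 .$$
The rescaled fields $X_\tau$ are normal flows in $B_1$. Their integral curves $\bar y_j=\Theta_\tau(\xi_j)/\lambda$ stay in $B_{1/8}$. By (6) and the choice of $\varepsilon'$, they stay at least $7d/4$ apart.

Suppose that curves $y_j$ in $B_{1/4}$, with $y_j(0)=\bar y_j(0)$, satisfy on an initial time interval
$$y_j'=X_\tau(y_j)+e_j,\qquad|e_j|\le\eta_0,\qquad|e_j-e_{j'}|\le\eta_0|y_j-y_{j'}|, \tag{11}$$
with $\eta_0\le1$. Grönwall's lemma gives $|y_j-\bar y_j|\le C\eta_0$. For $Z=y_j-y_{j'}$ and $\bar Z=\bar y_j-\bar y_{j'}$, we then have
$$|(Z-\bar Z)'|\le C|Z-\bar Z|+C\eta_0|\bar Z| .$$
Since $|\bar Z|$ remains comparable to its initial value, it follows that $|Z-\bar Z|\le C\eta_0|\bar Z|$. We can thus fix $\eta_0=\eta_0(b,r_0,\varepsilon)$ so that (11) implies
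$$|y_j-\bar y_j|\le\min\Big\{\frac1{16},\frac\varepsilon{2\lambda}\Big\},\qquad|y_j-y_{j'}|\ge\frac{3d}2. \tag{12}$$

By Lemma 4.4, choose $\Omega$ and a piecewise constant $q=q(\tau)$ with $\|V_q-X_\tau\|_{C^2(B_{1/2})}<\eta_0/2$. Let $\eta\in(0,1)$ be a small number, to be fixed in Step 4. Take $W_q$ and a common $\delta$ from Lemma 4.5, for the finitely many values of $q$. In Steps 2–4, the constants $C$ may depend on $\Omega$, $q$ and $S$, but not on $\eta$, $\delta$, $a$, $R$, $N$ or $M$.

*Step 2: positions and controls.* Let $C_1\ge1$ be the absolute constant that appears in (14) below. Define $\Lambda$ and $s$ by
$$\Lambda^4=\frac{\delta N\alpha}{1000\,C_1},\qquad s=10\Lambda N^{-1/3},\qquad\text{so that}\qquad C_1\frac{s^3}\alpha=\frac\delta\Lambda. \tag{13}$$
Up to positive factors depending only on $\delta$ and $\lambda$, the number $\Lambda$ equals $\kappa^{1/4}$, and $s/d$ equals $\kappa^{1/4}(M/N)^{1/3}=(\kappa')^{1/4}$. By enlarging $C_0$ we can therefore make $\Lambda\ge1/\delta$ as large as we wish, and ensure that $s\ge4d$. Then $\alpha\le s/32$, and (13) gives $s\le\delta$.

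Place an active sphere at every $x\in s\mathbb Z^3$ such that $|x|\le4\Lambda$ and
$$\operatorname{dist}(x,\Omega)\ge s\quad\text{or}\quad|x|\ge\Lambda .$$
This uses at most $(8\Lambda/s+1)^3\le N$ spheres. Place the remaining ones at other lattice points at distance at least $s$ from $\Omega$.

Let $\chi$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. We move the active centres along the field $\chi(|x|/\Lambda)E_{q(\tau)}(x)$. This field is $O(\Lambda^{-2})$, its gradient is $O(\Lambda^{-3})$, and it vanishes outside $\Omega$ when $\Lambda$ is large. For large $\Lambda$, its flow thus moves points by at most $1$, is bi-Lipschitz with constant $2$, and fixes the complement of $\Omega$. Consequently, at all times:

- the active centres are at least $s/2\ge2d$ apart, and no active ball meets $B_1$;
- the balls $B_{2s}(x_i)$ cover $Y(\Lambda,s)$, with overlap bounded by an absolute constant.

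Summing Lemma 2.2 over these balls, we obtain
$$\int_{Y(\Lambda,s)}|\varphi|^2\le C_1\frac{s^3}\alpha\|\varphi\|^2=\frac\delta\Lambda\|\varphi\|^2\qquad\text{for all }\varphi\in\mathcal A_0. \tag{14}$$
Let $\Pi$ be the orthogonal projection of $H$ onto $\mathcal A_0$. By Lemma 4.5, $\|\Pi V_q\|\le\eta$.

*Step 3: the flow is close to $V_q$.* We work on the maximal initial interval on which the passive centres lie in $B_{1/4}$ and are more than $d$ apart. On this interval the whole configuration is well separated.

An active sphere that starts in $B_\Lambda$ is at rest, and $W_q=0$ on it. For every other active sphere, $W_q=E_q$ on $B_{2\alpha}(x_i)$ and $u_i=W_q(x_i)$. At each of these, subtract from $W_q$ a localization of $W_q-W_q(x_i)$. The corrections have disjoint supports, and their total squared norm is at most
$$CN\alpha^3\Lambda^{-6}\le CNs^3\Lambda^{-6}\le C\Lambda^{-3}.$$
In the exact model, do the same at the passive spheres. There $W_q=V_q$ has bounded gradient, so the additional squared norm is at most $CM\alpha^3\le C(a/R)^3$.

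We obtain $W\in\mathcal A$ with $\langle W\rangle_{x_i}=u_i$, and $\|W-V_q\|\le2\eta$ if $C_0$ is large. Since $v=W-\Pi W$,
$$\|v-V_q\|\le\|W-V_q\|+\|\Pi V_q\|\le3\eta. \tag{15}$$

*Step 4: velocities of the passive spheres.* Let $v^\circ=v-\sum_jw_j$, which is a Stokes flow in $B_1$. In the exact model, property 3 of Lemma 3.2 and (15) give
$$\Big\|\sum_jw_j\Big\|^2\le C\sum_j\|w_j\|^2\le C\sum_j\|\nabla v\|^2_{L^2(B_{2\alpha}(y_j))}\le C(\eta^2+M\alpha^3).$$
By (P1), for $C_0$ large we have in both models
$$\|v^\circ-V_q\|_{C^2(B_{1/2})}\le C\eta. \tag{16}$$
By property 2,
$$y_j'=\langle v^\circ\rangle_{y_j}+r_j,\qquad r_j=\sum_{l\ne j}\langle w_l\rangle_{y_j}.$$
The function $y\mapsto\langle v^\circ\rangle_y-X_\tau(y)$ has $C^1(B_{1/4})$ norm at most $\eta_0/2+C\eta+C\alpha$.

The remainders $r_j$ vanish in the far-field model. To estimate them in the exact model, note that the $n$th nearest neighbour of $y_j$ is at distance at least $c\,d\,n^{1/3}$. Hence
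$$\sum_{l\ne j}|y_l-y_j|^{-3}\le\frac{C\log M}{d^3},\qquad\sum_{0<|y_l-y_j|\le\ell}|y_l-y_j|^{-2}\le\frac{C\ell}{d^3}\quad(\ell>0). \tag{17}$$
Let $m=\alpha^{-3/2}\max_j\|w_j\|$. Since $v$ is rigid on the passive balls, $(w_j,v)=0$, that is,
$$\|w_j\|^2=-\Big(w_j,\ v^\circ+\sum_{l\ne j}w_l\Big).$$
Properties 3 and 4, together with (16) and (17), give $m\le C+Cm(a/R)^3\log M$. Thus $m\le C$ if $C_0$ is large, and then $|r_j|\le C(a/R)^3$.

Now let $\ell=|y_j-y_{j'}|$. By (17), the indices $l$ with $|y_l-y_j|\le2\ell$ contribute at most $C(a/R)^3\ell$ to each of $r_j$ and $r_{j'}$. Every other index contributes at most $C\alpha^3\ell\,|y_l-y_j|^{-3}$ to $r_j-r_{j'}$. Therefore
$$|r_j-r_{j'}|\le C(a/R)^3\log M\;|y_j-y_{j'}| .$$

We now fix $\eta$ small and then $C_0$ large, recalling that $\alpha\le M^{-1/3}$. Then (11) holds in both models. By (12), the maximal interval of Step 3 is all of $[0,S]$, so the trajectory is well separated. In the original units, (12) and Lemma 4.3 bound the final error by $\varepsilon L/2+\varepsilon L/2$.

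*Step 5: duration.* In the rescaled variables, the active speeds are at most $C\Lambda^{-2}$. Let the physical time be $t=t_0\tau$, with $t_0=C\lambda L/(U\Lambda^2)$. Then $|u_i|\le U$. By (13), $T=St_0$ is a multiple of $L/(U\sqrt\kappa)=T_*$ by a factor depending only on $b$, $r_0$ and $\varepsilon$. ∎

**Remark 2.** We do not determine the control time when $\kappa$ or $\kappa'$ is small. For instance, take one passive sphere in the far-field model, with $a$ and $R$ fixed. Theorem 4.1 bounds its speed by $CUN^{1/2}$. On the other hand, we may apply Theorem 4.2 with $M$ a large multiple of $N^{1/3}$ and then delete all passive spheres but one, which does not change the flow. This gives speeds of order $UN^{4/9}$. We do not know the optimal exponent.

## 5. Kinetic limit

We now let $M\to\infty$ and observe the passive spheres on the length scale $L$ and the time scale $T_*$, through the measures
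$$\mu^M_\tau=\frac1M\sum_j\delta_{y_j(\tau T_*)/L}.$$
The next result shows that the restriction to volume-preserving deformations in Theorem 4.2 reflects a real constraint on the limit density.

**Theorem 5.1.** *Fix $S>0$. In either model, consider well-separated trajectories on $[0,ST_*]$ with $|u_i|\le U$ and $M\to\infty$. The parameters $N$, $U$, $a$ and $R\ge8a$ may depend on $M$. Assume that $\mu_0^M$ converges narrowly to a probability measure. Then, along a subsequence, $\mu_\tau^M$ converges narrowly for every $\tau\in[0,S]$ to a probability density $\mu_\tau\le6/\pi$, and*
$$\partial_\tau\mu+\operatorname{div}(\mu b)=0$$
*for some $b\in L^\infty(0,S;H)$ whose norm is bounded by an absolute constant. Moreover, every $\mu_\tau$ is equimeasurable with $\mu_0$.*

*Proof.* By (4), the curves $\mu^M$ are uniformly Lipschitz for the quadratic Wasserstein distance. This gives tightness and equicontinuity, hence a convergent subsequence. Put $d=M^{-1/3}$. Each atom has mass $d^3$, and the balls of radius $d/2$ around the atoms are disjoint. Hence $\mu_\tau\le6/\pi$.

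By (3), the fields $b^M(\tau,x)=(T_*/L)\,v(\tau T_*,Lx)$ are bounded in $L^\infty(0,S;H)$ by an absolute constant. Let $b$ be a weak-$*$ limit along a further subsequence. Set $\tilde\mu^M=\mu^M*d^{-3}J(\cdot/d)$. These functions are bounded in $L^1\cap L^\infty$, and they converge to $\mu_\tau$ weakly in $L^2$ for every $\tau$. For $\psi\in C_c^\infty(\mathbb R^3)$, formula (5) gives
$$\frac d{d\tau}\int\psi\,d\mu_\tau^M=\int\tilde\mu_\tau^M\,\nabla\psi\cdot b^M\,dx+O(d).$$
By Rellich's theorem, the functionals $\varphi\mapsto\int\tilde\mu_\tau^M\nabla\psi\cdot\varphi$ converge in the norm of the dual of $H$, for every $\tau$. They are uniformly bounded, so we can integrate in time and pass to the limit. This gives the continuity equation.

The field $b$ is divergence free and belongs to $L^\infty(0,S;H^1_{\rm loc}\cap L^6)$. For such fields, DiPerna and Lions [4] proved that solutions in $L^\infty(0,S;L^1\cap L^\infty)$ are strongly continuous in time and renormalized. This means that $\beta(\mu)$ is again a solution for every $\beta\in C^1$ with $\beta(0)=0$. Hence $\int\beta(\mu_\tau)\,dx$ is constant, which is the equimeasurability. ∎

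**Remark 3.** Let $a$, $R$ and $U$ be fixed and let $N/M\to p\in(0,\infty)$, as in [18]. Then $\kappa,\kappa'\to\infty$ and $T_*\to(R/U)\sqrt{R/(ap)}$. On the length scale $L$, the active spheres do not move at all in the limit. Nevertheless, in the far-field model, Theorem 4.2 makes the passive cloud follow any deformation satisfying (6), to any fixed macroscopic accuracy, in a time bounded independently of $M$. The Boltzmann-type equation of [18], which is built on binary interactions and has velocities of order $U$, does not describe these collective motions.

## References

1. A. Agrachev, B. Kazandjian, *Approximate controllability on the group of volume-preserving diffeomorphisms*, arXiv:2601.16939.
2. G. Allaire, *Homogenization of the Navier–Stokes equations in open sets perforated with tiny holes I, II*, Arch. Rational Mech. Anal. 113 (1991).
3. A. P. Calderón, *On an inverse boundary value problem*, Seminar on Numerical Analysis and its Applications to Continuum Physics, Rio de Janeiro, 1980.
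4. R. J. DiPerna, P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math. 98 (1989).
5. J. Dorsz, O. Glass, *Exact controllability of the vortex system by means of a single vortex*, arXiv:2209.06483.
6. G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd ed., Springer, 2011.
7. O. Glass, T. Horsin, *Lagrangian controllability at low Reynolds number*, arXiv:1602.03045.
8. J. G. Heywood, *On uniqueness questions in the theory of viscous flow*, Acta Math. 136 (1976).
9. M. Higaki, J. Liao, F. Sueur, *Lagrangian controllability in perforated domains*, arXiv:2509.14913.
10. R. M. Höfer, *Sedimentation of inertialess particles in Stokes flows*, arXiv:1610.03748.
11. P.-E. Jabin, F. Otto, *Identification of the dilute regime in particle sedimentation*, Comm. Math. Phys. 250 (2004).
12. S. Kim, S. J. Karrila, *Microhydrodynamics: Principles and Selected Applications*, Butterworth–Heinemann, 1991.
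13. L. Mertz, V. Nersesyan, M. Rissel, *Controllability and exponential mixing in singular interacting particle systems*, arXiv:2607.08435.
14. F. K. G. Odqvist, *Über die Randwertaufgaben der Hydrodynamik zäher Flüssigkeiten*, Math. Z. 32 (1930).
15. J. Rotne, S. Prager, *Variational treatment of hydrodynamic interaction in polymers*, J. Chem. Phys. 50 (1969).
16. H. Shum, M. Zoppello, M. Astwood, M. Morandotti, *Control of microparticles through hydrodynamic interactions*, arXiv:2406.05235.
17. B. J. Walker, K. Ishimoto, E. A. Gaffney, C. Moreau, *The control of particles in the Stokes limit*, arXiv:2105.13550.
18. M. Zoppello, H. Shum, M. Morandotti, *Controllability and kinetic limit of spherical particles immersed in a viscous fluid*, arXiv:2410.16793.
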